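# Cautious Calibration by Erasing Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability estimates used in high-risk decisions should rarely be too high. Allikivi, Järve and Kull achieve this by computing a lower bound as if all labels in a window had the same success probability. Their main theorem shows that the bound remains valid when the probabilities increase along the window, for every monotonic statistic. We prove the theorem at full strength in one step, without lemmas: the real labels can be generated by erasing ones from the vector that defines the bound, and erasing cannot raise the statistic. The device is classical thinning. Repeating the step also controls the size of a violation, which bounds the probability of a negative expected outcome in their decision scenario.

## 1 Introduction

A calibration map turns the scores of a classifier into probabilities. Because it is learned from finite data, it is too high at some scores and too low at others. When overestimation is much more expensive, a lower bound on the true probability is more useful than an estimate that is right on average. Allikivi, Järve and Kull [1] call this goal *cautious calibration*.

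Their method sorts the labels by score, evaluates a statistic on the window ending at a given position, and inverts a hypothesis test. However, the test assumes one common probability for the whole window, while each real label has its own. Their main theorem shows that this mismatch is harmless. Its proof passes through a chain of intermediate probability vectors and compares sums over all binary vectors at each link.

We observe that the definition of the lower bound already supplies a random vector with the required tail probability. If some of its ones are erased at suitable rates, it acquires exactly the distribution of the real labels, and the statistic cannot increase. The only calculation in the proof is $(c_i/L)\cdot L=c_i$.

We begin with an example on two labels and then compare the available arguments. After that we state the theorem and two further guarantees that the same step provides. Complete proofs are in Supplementary A, starting with the main theorem.

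## 2 Example Scenario: A Lossy Record

Suppose that two labels are observed and both equal 1. If each had success probability $0.5$, this would happen with probability $0.25$. At confidence level $0.75$ we therefore report the lower bound $0.5$.

Now let the true probabilities be $0.3$ and $0.4$, so that this report would be wrong. To simulate such labels, toss two fair coins and pass the results to a faulty recorder. It keeps a 1 on the first coin with probability $0.6$ and a 1 on the second with probability $0.8$, independently, and otherwise writes 0. The recorded labels have probabilities $0.3$ and $0.4$. The record shows two ones only if the coins did, so the wrong report has probability at most $0.25$.

We never had to calculate the distribution of the statistic under the true probabilities. For this reason, the argument does not grow with the length of the window or the complexity of the statistic.

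## 3 Related work

We know of no published proof of the theorem for general statistics other than the original one. Still, the comparison of distributions behind it is classical, and textbook arguments can be adapted to it. We describe these too, since they are the stronger baseline.

**Coordinate-by-coordinate comparison [1].** The original proof first shows that the distribution function of a monotonic statistic decreases as the probability vector increases (Proposition 1 there). It joins two probability vectors by a chain of $m$ single-coordinate changes and checks that the intermediate vectors are sorted. At each link it expands both distribution functions, pairs binary vectors that differ in one bit, and compares indicators. The theorem follows by applying this proposition twice. We use neither the proposition nor these steps.

**Calibration bands [4].** Dimitriadis, Dümbgen, Henzi, Puke and Ziegel apply Clopper–Pearson bounds [3] to windows of sorted labels. Their inequality (3) contains the guarantee for the sum statistic, obtained by stochastic comparison with a binomial variable. It does not cover general monotonic statistics.

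**Shared uniform thresholds [6, Section 2.1].** The shortest standard route draws independent uniform variables $U_i$ and forms the vectors $(\mathbf 1\{U_i\le c_i\})_i$ and $(\mathbf 1\{U_i\le L\})_i$, where $L$ is the lower bound. One identifies both distributions and checks that the vectors are ordered. Dümbgen and Lüthi [5, Lemma 1] use such a coupling for isotonic quantile bands. This route is already much shorter than that of [1], but it rebuilds from continuous variables a vector that the definition of $L$ provides.

**Thinning and multiple exposure [2, 7].** Deleting elements independently from a random set is a standard device. Its mirror image, taking a union with an independent random set, is used to prove that increasing properties of random subsets become more likely with the density [7, Chapter 1]. Our proof is this idea with a separate rate in each coordinate. The use of several independent copies in Theorem 2 is the argument familiar from the threshold theorem of Bollobás and Thomason [2]. The underlying power inequality is known even for real exponents [6, Section 2.5]. What we contribute is the application of these ideas to cautious calibration.

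## 4 Cautious Calibration by Erasure

### 4.1 Notation

We consider one window of $m$ calibration labels, sorted by model score, and keep the notation of [1]:

- The true probabilities $\mathbf c=(c_1,\dots,c_m)$ form a *monotonic probability vector*, that is, $0\le c_1\le\dots\le c_m\le1$.
- A *statistic function* is a map $f_m:\{0,1\}^m\to\mathbb R$.
- The confidence level is $q\in[0,1]$.
- Products of binary vectors are taken coordinatewise.

**Definition 1.** For $\mathbf p\in[0,1]^m$, we write $S\sim HBernoulli(\mathbf p)$ if $S_1,\dots,S_m$ are independent bits with $\Pr(S_i=1)=p_i$. Such an $S$ is a **heterogeneous Bernoulli vector**.

*Remark.* Independence is implicit in the definition in [1] and is used in the proof there. It cannot be omitted: in Section 2, two identical labels with success probability $0.4$ would produce the wrong report with probability $0.4>0.25$.

### 4.2 Motivation

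Erasing ones from $S$ means multiplying it by a binary *mask* $K$. If $K$ is an independent Bernoulli vector, the success probabilities multiply, so we can lower each of them to any desired value. The order $KS\le S$ holds by construction. Table 1 compares the work needed in the three proofs.

**Table 1.** Three proofs of the main theorem.

| Proof | What is constructed | What is checked |
|---|---|---|
| Original [1] | A chain of $m+1$ probability vectors, with a pairing of $\{0,1\}^m$ at each link | Sortedness, two expansions and a termwise inequality |
| Shared thresholds | A continuous vector and two binary vectors derived from it | Two distributions and their order |
| Erasure | A binary mask and its product with the given vector | One distribution |

### 4.3 Lower Bounds and Their Guarantees

**Statistics and lower bounds.** The next two definitions are those of [1].

**Definition 2.** A statistic function is **monotonic w.r.t. 0→1 bit-flipping** if changing one input bit from 0 to 1 never decreases its value.

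**Definition 3.** For $t\in\mathbb R$, the **lower bound function** is
$$LB_{f_m,q}(t)=\max\{\,p\in[0,1]:\ \Pr(f_m(S)<t)\ge q\ \text{ for } S\sim HBernoulli(p,\dots,p)\,\}.$$

*Remark.* The probability is a polynomial in $p$, so the maximum exists whenever the set is nonempty. For the empty set we use the value $0$.

**The main theorem.** We can now state Theorem 1 of [1].

**Theorem 1.** *Let $\mathbf c$ be a monotonic probability vector, let $D^{\mathbf c}\sim HBernoulli(\mathbf c)$, and let $f_m$ be monotonic w.r.t. 0→1 bit-flipping. For all $q\in[0,1]$ and $t\in\mathbb R$,*
$$c_m<LB_{f_m,q}(t)\quad\Longrightarrow\quad\Pr\big(f_m(D^{\mathbf c})\ge t\big)\le1-q.$$

*Remark.* In [1] the conclusion is written as $\Pr[f_m(D^{\mathbf c})\ge t\mid c_m<LB_{f_m,q}(t)]\le1-q$. The condition is deterministic and is treated there as an assumption, so the two statements agree. If $\mathbf c$ is instead random, the conditional form follows by averaging our inequality over the vectors $\mathbf c$ that satisfy the condition.

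**The size of a violation.** In practice the bound is evaluated at the observed statistic, and it also matters how far a wrong bound lies above the truth. Replacing $S$ by a product of independent copies of $S$ gives the following statement.

**Theorem 2.** *In the setting of Theorem 1, let $\hat c=LB_{f_m,q}(f_m(D^{\mathbf c}))$. For every integer $r\ge1$,*
$$\Pr\big(c_m<\hat c^{\,r}\big)\le(1-q)^r.$$
*For $0<q<1$, the constant cannot be improved for any $m$ or $r$.*

For example, take $q=0.99$. The case $r=1$ says that the reported bound is wrong with probability at most $10^{-2}$. Since $\hat c^{\,2}\ge1-2(1-\hat c)$, the case $r=2$ shows that the true error rate $1-c_m$ exceeds twice the reported rate $1-\hat c$ with probability at most $10^{-4}$.

### 4.4 Practical Use of the Lower Bounds

**Admissible statistics.** Two statistics are used in [1]. The first is the sum $f^{\text{sum}}_m(y)=y_1+\dots+y_m$. The second, for $1\le m_1\le m$, is
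$$f^{\text{max-cp}}_{m_1,m}(y)=\max_{m_1\le j\le m}LB_{f_j^{\text{sum}},q}(y_{m-j+1}+\dots+y_m).$$
The verification of the second in [1] invokes the comparison proposition again. An inclusion of sets is enough, so that proposition is not needed here either.

**Proposition 1** ([1]). *Both statistics are monotonic w.r.t. 0→1 bit-flipping.*

**Risk level selection.** In the decision scenario of [1], a risk level $\xi\ge0$ earns $\xi$ on label 1 and loses $\xi^l$ on label 0, where we take $l>1$. A decision maker who trusts an estimate $\hat c<1$ chooses
$$\xi=\left(\frac{\hat c}{l(1-\hat c)}\right)^{1/(l-1)}.$$
The true expected outcome at the last position of the window is then $O=c_m\xi-(1-c_m)\xi^l$. It is random through the calibration labels.

**Proposition 2.** *Let $0<q<1$ and let $\hat c$ be as in Theorem 2. Then $\hat c<1$ and*
$$\Pr(O<0)\le(1-q)^{\lfloor l c_m\rfloor}.$$

For instance, let $q=0.99$ and $l=5$, and let all true probabilities be at least $0.9$. Each position has a negative expected outcome with probability at most $10^{-8}$. By the union bound, a map with $10^4$ estimates contains such a position with probability at most $10^{-4}$, however the windows overlap.

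## 5 Discussion and Conclusion

The main theorem of cautious calibration follows from one multiplication by a random mask, on a finite probability space and with no auxiliary result. Compared with the published proof, this removes the whole comparison proposition. Compared with the textbook threshold coupling, the saving is modest: one vector is derived instead of two, and no order has to be checked. We claim no new probabilistic technique.

The product form has the further advantage that it can be repeated, which yields the sharp bound on large violations in Theorem 2. All these guarantees concern the exact bound of Definition 3. The max-cp bound is approximated by simulation in [1], and accounting for that error is left for future work.

# Supplementary Material

## A THEOREMS & PROOFS

We start with the main theorem, whose proof uses only Definitions 1–3.

**Proof of Theorem 1.** Suppose that $c_m<L:=LB_{f_m,q}(t)$, so that $L>0$ and every $c_i/L$ lies in $[0,1]$. Take independent vectors
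$$S\sim HBernoulli(L,\dots,L),\qquad K\sim HBernoulli(c_1/L,\dots,c_m/L).$$
The bits $K_iS_i$ are independent with success probabilities $(c_i/L)\,L=c_i$, so $KS$ is distributed as $D^{\mathbf c}$. Flipping the erased ones back turns $KS$ into $S$, so $f_m(KS)\le f_m(S)$. Hence
$$\Pr\big(f_m(D^{\mathbf c})\ge t\big)=\Pr\big(f_m(KS)\ge t\big)\le\Pr\big(f_m(S)\ge t\big)\le1-q,$$
where the last inequality holds by the definition of $L$. ∎

The rest of this section concerns the additional statements. First, we repeat the argument with several copies of $S$.

**Proof of Theorem 2.** Among the finitely many values of $f_m$, let $t$ be the smallest with $c_m<LB_{f_m,q}(t)^r$. If there is none, the event $\{c_m<\hat c^{\,r}\}$ is empty. Otherwise this event implies $f_m(D^{\mathbf c})\ge t$.

Put $L=LB_{f_m,q}(t)>0$. Take independent vectors $S^{(1)},\dots,S^{(r)}\sim HBernoulli(L,\dots,L)$ and $K\sim HBernoulli(\mathbf c/L^r)$. Their product $W=KS^{(1)}\cdots S^{(r)}$ is distributed as $D^{\mathbf c}$. For every $j$ we have $W\le S^{(j)}$ coordinatewise, and so $f_m(W)\le f_m(S^{(j)})$. By independence,
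$$\Pr\big(c_m<\hat c^{\,r}\big)\le\Pr\big(f_m(W)\ge t\big)\le\prod_{j=1}^r\Pr\big(f_m(S^{(j)})\ge t\big)\le(1-q)^r.$$

For sharpness, use the sum statistic, for which $LB_{f_m^{\text{sum}},q}(m)=(1-q)^{1/m}$. Let $\mathbf c=(p,\dots,p)$ with $p<(1-q)^{r/m}$. The all-ones vector gives $c_m<\hat c^{\,r}$ and has probability $p^m$. This tends to $(1-q)^r$ as $p$ increases to $(1-q)^{r/m}$. ∎

Next, we verify that the two statistics are admissible.

**Proof of Proposition 1.** A 0→1 flip cannot decrease a sum of coordinates, which settles the sum statistic. If $t\le t'$, the set in Definition 3 for $t$ is contained in the set for $t'$. Every lower bound function is therefore nondecreasing. A flip thus cannot decrease any term of the maximum defining $f^{\text{max-cp}}_{m_1,m}$. ∎

Finally, we bound the probability of a negative expected outcome.

**Proof of Proposition 2.** The observed value $t=f_m(D^{\mathbf c})$ is at most $f_m(1,\dots,1)$. At $p=1$ the probability in Definition 3 is therefore $0<q$, and so $\hat c<1$.

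Put $r=\lfloor lc_m\rfloor$. The claim is trivial for $r=0$, so let $r\ge1$. If $O<0$, then $\xi>0$ and $c_m<(1-c_m)\xi^{l-1}$. Substituting the value of $\xi$ gives
$$r(1-\hat c)\le lc_m(1-\hat c)<(1-c_m)\,\hat c\le1-c_m.$$
By Bernoulli's inequality, $c_m<1-r(1-\hat c)\le\hat c^{\,r}$. Theorem 2 bounds the probability of this event by $(1-q)^r$. ∎
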